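\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textbf{Semiquantitative Group Testing with \\ General Thresholds: Trading Rounds for Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semiquantitative group test compares a weighted sum of viral loads with $\tau$ thresholds. Finding $d$ defectives among $n$ subjects takes at least about $d\log(n/d)/\log\tau$ tests, and for consecutive thresholds two rounds are known to come close to this counting bound. We show that the geometric thresholds of the polymerase chain reaction (PCR) behave differently. Our results concern deterministic zero-error schemes, with $\tau$ large and with $d$ and $\log(n/d)$ at least $\log^2\tau$. If the unknown loads range over a sufficiently wide interval within the span of the thresholds, the optimal number of PCR tests in $r\geq2$ rounds is $\Theta\big(d\log(n/d)/\min\{r,\log\tau\}\big)$. For unit loads, every set of thresholds attains the same upper bound. Still for unit loads, we determine the optimal order of two-round schemes that end with individual tests, for all thresholds with nondecreasing gaps. It depends on the largest number of thresholds within a factor of two, and for PCR it is the same as for binary tests.
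\end{abstract}

\section{Introduction}

Group testing (GT) locates a few defective subjects in a large population by examining pooled samples~\cite{D43}. Each round of pooling takes time, so both the number of tests and the number of rounds matter. With binary outcomes there is little conflict between the two. De Bonis, G\k{a}sieniec and Vaccaro~\cite{BGV05} showed that one round of pools followed by individual tests finds $d$ defectives among $n$ subjects with $O(d\log\frac nd)$ tests, and further rounds cannot improve this order.

In semiquantitative group testing (SQGT), due to Emad and Milenkovic~\cite{EM14,EM16}, subjects enter a pool in chosen integer amounts and the resulting sum is quantized by $\tau$ thresholds. One may then hope to save a factor of $\log\tau$ over binary tests. For equally spaced thresholds, Gabrys et al.~\cite{acdc} obtained this saving by adaptive SQGT (ASQGT) with many rounds. Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} saved a factor of order $\log\tau/\log\log\tau$ in two rounds when the thresholds are consecutive integers. They asked for an extension to general thresholds. For one round and consecutive thresholds, see also~\cite{KP21}.

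The question matters most for the application behind these papers. The cycle threshold of a polymerase chain reaction (PCR) measures the logarithm of the viral load, so its thresholds form a geometric progression. In addition, the loads of infected subjects are unknown and differ by orders of magnitude. Wang, Gabrys and Vardy~\cite{WGV22} captured both features in tropical group testing, where the sum is replaced by its largest term. With $\ell$ levels available for weighting the samples, they find the defectives with about $4d\log_\ell n$ fully adaptive tests. Nonadaptive tropical schemes with small error are analyzed in~\cite{PJA23}, and a practical two-stage protocol is given in~\cite{N23}. These works do not determine whether a constant number of rounds can deliver the factor $\log\tau$.

We show that it cannot, and that each additional round helps until there are about $\log\tau$ of them. All schemes in this paper are deterministic and must be correct on every input. Call the largest number $\rho$ of thresholds in an interval $(y,2y]$ the \emph{resolution}. Consecutive thresholds have $\rho=\lceil\tau/2\rceil$, whereas PCR has $\rho=1$. In the following summary $\tau$ is large, $d$ and $\log\frac nd$ are at least $\log^2\tau$, and $c$ is an absolute constant.

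\emph{PCR with unknown loads.} Let the loads be unknown integers up to $\Lambda$, where $(c\log\log\tau)^{3\min\{r,\log\tau\}}\leq\Lambda\leq2^{\tau/3}$. Our main result, Theorem~\ref{th:main}, is that the optimal number of tests in $r\geq2$ rounds is
\[
\Theta\Big(\frac{d\log(n/d)}{\min\{r,\log\tau\}}\Big).
\]
A finer readout does not remove the obstacle. For \emph{any} thresholds, $r\leq\log\tau$ rounds save at most a factor $O(r)$ once $\Lambda\geq(c\rho\log\log\tau)^{3r}$ (Theorem~\ref{th:lower}).

\emph{Two rounds with unit loads.} In the setting of~\cite{CGM21} all loads equal one and the second round consists of individual tests. We prove that such schemes save at most a factor $O(\log(1+\rho))$, and that this saving is attained whenever the gaps between thresholds are nondecreasing (Theorem~\ref{th:two}). In particular, for PCR thresholds they save only a constant factor, so the result of~\cite{CGM21} does not extend to general thresholds.

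\emph{Arbitrary thresholds with unit loads.} An extension does exist if more rounds are allowed. For every set of $\tau$ thresholds, $r\geq2$ rounds save a factor $\Omega(\min\{r,\log\tau\})$ (Theorem~\ref{th:upper}). We do not prove a matching lower bound for unit loads and large $d$ when all rounds are unrestricted. In that case our lower bound covers only $d=\Theta(r\log\log\tau)$.

The lower bounds come from an adversary that gives away a few defectives in each round. These are chosen to dominate the remaining defectives in almost all tests of the round, which then carry little information. Masking by large loads is discussed in~\cite{acdc,WGV22}. The difficulty here is to arrange it against arbitrary correlated tests, round after round, while discarding few candidates. Round lower bounds for a different task, extracting one element by linear queries, appear in~\cite{CS21}.

Section~\ref{sec:back} fixes the model. Section~\ref{sec:two} treats two rounds and develops the two lemmas used throughout. Section~\ref{sec:upper} gives the $r$-round scheme, and Section~\ref{sec:lower} proves the lower bounds and the main theorem.

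\section{Terminology, GT Background, and Bounds}\label{sec:back}

We write $[n]=\{1,\ldots,n\}$ and print vectors in boldface. Logarithms are binary, and all implied constants are absolute. Throughout, $n\geq2d$ and $\tau\geq2$.

A \emph{quantizer} is specified by positive integer thresholds $\eta_1<\cdots<\eta_\tau$ and maps $y\geq0$ to $Q(y)=|\{i:\eta_i\leq y\}|$. Its resolution is
\[
\rho=\max_{y>0}\big|\{i: y<\eta_i\leq2y\}\big|.
\]
We call $Q$ \emph{convex} if the gaps $\eta_i-\eta_{i-1}$ are nondecreasing, where $\eta_0=0$. The \emph{saturation quantizer} $\eta_i=i$ studied in~\cite{CGM21} and the \emph{PCR quantizer} $\eta_i=2^{i-1}$ are both convex.

The input is a load vector $\bx\in\{0,1,\ldots,\Lambda\}^n$ whose support $I$, the set of defectives, has size at most $d$. The case $\Lambda=1$ of \emph{unit loads} is the usual SQGT model. A test is a vector $\ba$ of $n$ nonnegative integer weights, and its outcome is $Q(\ba\cdot\bx)$. Giving weight $\eta_1$ to the members of a pool and weight zero to everyone else shows whether the pool contains a defective. We call this a \emph{conventional} test.

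An $r$-round scheme chooses the tests of each round from the outcomes of earlier rounds. It must output $I$, but need not find the loads. Let $M_r=M_r(n,d,Q,\Lambda)$ be the least worst-case total number of tests of such a scheme. Since a test has at most $\tau+1$ outcomes, we have the counting bound
\begin{equation}\label{eq:count}
M_r\geq\frac{d\log(n/d)}{\log(\tau+1)}.
\end{equation}

Finally, $s$ denotes the least positive integer with
\begin{equation}\label{eq:s}
(3/2)^s\geq s\log(\tau+1).
\end{equation}
Thus $s=\Theta(\log\log\tau)$ as $\tau$ grows.

\section{Two-Round ASQGT}\label{sec:two}

We begin with the construction. A convex quantizer can imitate a saturation quantizer with $\rho$ thresholds.

\begin{claim}\label{cl:convex}
If $Q$ is convex, then for every test vector $\ba$ one test determines $\min\{\ba\cdot\bx,\rho\}$.
\end{claim}
\begin{IEEEproof}
Let $\eta_j,\ldots,\eta_{j+\rho-1}\in(y,2y]$ and put $w=\eta_j-\eta_{j-1}$. The $\rho-1$ gaps following $\eta_j$ are each at least $w$ and sum to less than $y$, so $(\rho-1)w<\eta_j$. All gaps up to $\eta_j$ are at most $w$. Hence $(kw,(k+1)w]$ contains a threshold for each $0\leq k<\rho$, and $Q(0)<Q(w)<\cdots<Q(\rho w)$. Use the test $w\ba$.
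\end{IEEEproof}

The next lemma follows the plan of~\cite{CGM21}, in which several rows of an expander matrix are merged into two tests. We replace the positional weights used there by weights with distinct sums, a classical device~\cite{BC62} that also underlies the codes of~\cite{EM16}. For later use we allow large loads and include a check for failure.

An \emph{item} is a set of subjects, and its load is the sum of their loads. It is \emph{live} if its load is positive. For an integer $L\geq1$, put
\[
\gamma(L)=\max\Big\{1,\Big\lfloor\frac{\log\rho}{3\log(14L)}\Big\rfloor\Big\}
\]
if $Q$ is convex, and $\gamma(L)=1$ otherwise.

\begin{lemma}\label{lem:search}
Consider $N$ disjoint items and integers $L,t\geq1$, and let $\gamma=\gamma(L)$. There is a two-round procedure with
\[
O\Big(\frac t\gamma\log\big(2+\tfrac Nt\big)+t\Big)
\]
tests that either returns the set of live items or reports failure. If $u$ items are live, $u'$ have load greater than $L$, and $t\geq u+\gamma u'$, it does not fail.
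\end{lemma}
\begin{IEEEproof}
If $N<2t$, test the items individually. Otherwise let $k=\lceil\log(2N/t)\rceil$, take $k$ sets of $512t$ \emph{rows} each, and join every item to one uniformly random row in each set. Fix $2t$ items and expose their $2kt$ edges in turn. The probability that at least $kt/2$ edges land on an already used row is at most $2^{2kt}256^{-kt/2}=2^{-2kt}$. Since $\binom N{2t}<2^{2kt}$, we can fix a graph in which any $2t$ items have more than $3kt/2$ neighbors. The load of a row is the total load of its neighbors.

The first round marks a set of rows that includes all rows of positive load. If $\gamma=1$, one conventional test per row marks exactly these rows.

If $\gamma\geq2$, put $\nu=(14L)^\gamma$, so that $\nu^3\leq\rho$. The number of vectors in $\mathbb Z_{\geq0}^\gamma$ with sum at most $4\gamma L$ is $\binom{4\gamma L+\gamma}{\gamma}\leq\nu$. Two distinct such vectors have the same inner product with a uniform $\mathbf c\in[\nu^2]^\gamma$ with probability at most $\nu^{-2}$. We may therefore fix $\mathbf c$ so that all these inner products are distinct. They are smaller than $\nu^3\leq\rho$.

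Divide the rows into groups of $\gamma$, padding with empty rows. For each group, use Claim~\ref{cl:convex} to measure the sum of its row loads and their $\mathbf c$-weighted sum. If the first is at most $4\gamma L$, the second determines all row loads, and we mark the positive ones. Otherwise we mark the whole group. A group of the latter kind is adjacent to an item of load greater than $L$, or receives more than $4\gamma$ edges from live items. There are at most $ku'+ku/(4\gamma)$ such groups.

In both cases, $t\geq u+\gamma u'$ implies that at most $ku+\gamma ku'+ku/4\leq5kt/4$ rows are marked. List the items all of whose rows are marked. The list contains every live item, and by expansion it has fewer than $2t$ members when $t\geq u+\gamma u'$. If it has $2t$ or more, report failure. Otherwise test its members individually in the second round.
\end{IEEEproof}

We turn to the converse. Let $f$ be a real function on a finite set $V$, and let $Z,W\subseteq V$ be nonempty. We say that $Z$ \emph{blocks} $f$ on $W$ if $\max_W f\leq\max_Z f$. The following lemma finds a small $Z$ that blocks nearly all of $m$ given functions on a large set $W$. Its sampling step is the usual one for $\varepsilon$-nets~\cite{HW87}.

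\begin{lemma}\label{lem:block}
Let $f_1,\ldots,f_m$ be real functions on a finite nonempty set $V$, and let $\sigma\geq s$ be an integer. There are nonempty sets $Z,W\subseteq V$ with
\[
|Z|\leq100\sigma,\qquad\log\frac{|V|}{|W|}\leq s+\frac{6m}\sigma,
\]
such that $Z$ blocks all but at most $m/(s\log(\tau+1))$ of the functions on $W$.
\end{lemma}
\begin{IEEEproof}
We first describe one step, applied to a set $U$, to $a\geq1$ of the functions, and to a number $0<\varepsilon\leq1/8$. For each function $f_i$, sort $U$ in decreasing order of $f_i$, breaking ties arbitrarily. Let $T_i$ consist of the first $\lfloor\varepsilon|U|\rfloor$ elements, and $T_i^+$ of the first $\lfloor\varepsilon|U|\rfloor+1$.

A random sample of $\lceil2/\varepsilon\rceil$ elements of $U$, drawn with replacement, misses $T_i^+$ with probability at most $e^{-2}$. Fix a sample that misses at most $e^{-2}a$ of these sets. If the sample meets $T_i^+$, it blocks $f_i$ on every nonempty subset of $U\setminus T_i$.

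We now delete half of the sets $T_i$ at low cost. First discard the elements that lie in more than $2\varepsilon a$ of them. By Markov's inequality, at least half of $U$ remains. As long as more than $a/2$ of the $T_i$ have not been deleted, averaging shows that one of them contains at most a $4\varepsilon$ fraction of the remaining elements. Delete that one. Since $1-4\varepsilon\geq2^{-8\varepsilon}$, the final set has size at least $2^{-1-8\varepsilon a}|U|$. On it, the sample blocks all but $(\frac12+e^{-2})a\leq\frac23a$ of the functions.

Start from $V$ and perform this step for $j=0,\ldots,s-1$. Each time use the current set, the functions not yet blocked, and
\[
\varepsilon_j=\min\{1/8,\ (5/4)^j/(8\sigma)\}.
\]
Stop early if no functions remain. (If $m=0$, take $W=V$ and any singleton $Z$.) Step $j$ involves at most $(2/3)^jm$ functions. Let $W$ be the last set and $Z$ the union of the samples. Then
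\begin{align*}
\log\frac{|V|}{|W|}&\leq s+\frac m\sigma\sum_{j\geq0}(5/6)^j=s+\frac{6m}\sigma,\\
|Z|&\leq\sum_{j<s}\big(17+16\sigma(4/5)^j\big)\leq97\sigma.
\end{align*}
At most $(2/3)^sm$ functions remain unblocked, and \eqref{eq:s} completes the proof.
\end{IEEEproof}

A blocked test has low entropy, however many thresholds there are.

\begin{claim}\label{cl:entropy}
Let $c\geq0$, and let $Y$ be $c$ plus a finite sum of independent random variables with values in $[0,c]$. Then the entropy of $Q(Y)$ is at most $8+\log(1+\rho)$.
\end{claim}
\begin{IEEEproof}
Assume $c>0$, and let $\mu=\mathbb EY$. Since $\operatorname{Var}Y\leq c\mu$, we have $\Pr(Y\leq\mu/2)\leq4c/\mu$. As $Y\geq c$, the negative part of $\log(Y/\mu)$ has expectation at most $1+(4c/\mu)\log(\mu/c)\leq4$. The positive part is at most $Y/\mu$, which has expectation one.

Hence $D=\lfloor\log(Y/\mu)\rfloor$ satisfies $\mathbb E|D|\leq6$. Comparison with the distribution $2^{-|j|}/3$ on the integers gives $H(D)\leq6+\log3<8$. Given $D$, there are at most $1+\rho$ possible values of $Q(Y)$.
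\end{IEEEproof}

\begin{theorem}\label{th:two}
Let $\Lambda=1$, $d\geq200s$ and $\log\frac nd\geq\max\{4s,\log(1+\rho)\}$. For every quantizer, a scheme in which each test after the first round has at most two possible outcomes needs
\[
\Omega\Big(\frac{d\log(n/d)}{\log(1+\rho)}\Big)
\]
tests. For every convex quantizer, this order is attained by a two-round scheme whose second round consists of individual tests.
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:search} with $L=1$ and $t=d$, because $\gamma(1)=\Theta(\log(1+\rho))$.

For the lower bound, suppose that the scheme uses at most $M$ tests, of which $m$ are in the first round. We may assume $M\leq d\log(n/d)/9600$. Regard the first-round test vectors as functions on $[n]$, and apply Lemma~\ref{lem:block} with $\sigma=\lfloor d/200\rfloor\geq d/400$. This gives $|Z|\leq d/2$ and $|W|\geq\sqrt{nd}$.

Put $h=\lfloor d/2\rfloor$. As $n\geq16d$, the set $W\setminus Z$ contains $h$ disjoint subsets of size at least $\sqrt{n/d}$. Let $I$ consist of $Z$ and one independent uniform element from each subset. Then $|I|\leq d$ and $H(I)\geq\frac h2\log\frac nd$.

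For a blocked test, let $c$ be the total weight it gives to $Z$. Every element of $W$ has weight at most $c$, so Claim~\ref{cl:entropy} applies. The unblocked tests contribute at most $m$ bits in all, and the later rounds at most $M$ bits. Since the outcomes determine $I$,
\[
\tfrac h2\log\tfrac nd\leq\big(9+\log(1+\rho)\big)m+M,
\]
and the result follows from $m\leq M$.
\end{IEEEproof}

\section{ASQGT in $r$ Rounds}\label{sec:upper}

Our scheme searches a tree of nested pools level by level, as do many binary schemes~\cite{CM05,CN20}. The saving comes from the fact that most live pools have only one live child. Such a child can be read off at a rate of $\Omega(\log\tau)$ bits per test, whatever the thresholds are. Binary-rate searching is needed only where the live part of the tree branches, or where a load is too large.

Put $L=\Lambda\lceil\log\tau\rceil$ and call an item \emph{heavy} if its load exceeds $L$. A heavy item contains more than $\log\tau$ defectives.

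\begin{claim}\label{cl:probe}
Let $\tau$ be sufficiently large. Assume that $\Lambda\leq\tau^{1/4}$, or that $Q$ is the PCR quantizer and $\Lambda\leq2^{\tau/3}$. Let a live item be partitioned into $b$ children. There is a two-round \emph{probe} that names a child, and names the live child whenever the item is not heavy and has only one.

The outcomes of its first round depend only on the load of the item. This round has $L$ tests, or one test for PCR. The second round has $O(1+\log b/\log\tau)$ tests.
\end{claim}
\begin{IEEEproof}
Let $X$ be the load of the item, and suppose first that $\Lambda\leq\tau^{1/4}$. Then $L^2\leq\tau\leq\eta_\tau$. For $k\in[L]$, the weight $w=\lceil\eta_\tau/k\rceil$ satisfies $(k-1)w<\eta_\tau\leq kw$, since $(k-1)^2<\eta_\tau$. Giving this weight to the whole item decides whether $X\geq k$. So $L$ tests find $\min\{X,L\}$, which equals $X$ if the item is not heavy.

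Put $q=\lfloor\tau/L\rfloor\geq\lfloor\sqrt\tau\rfloor$, and label the children by distinct words of length $\lceil\log_qb\rceil$ over $[q]$. Perform one test for each position of the word. In it, a child whose symbol is $j$ receives the weight
\[
w_j=\big\lceil\eta_{(j-1)L+1}/\min\{X,L\}\big\rceil.
\]
Suppose that $X\leq L$ and that this child is the only live one. Then $Xw_j$ is at least $\eta_{(j-1)L+1}$ and exceeds it by less than $L$. The thresholds are distinct integers, so $(j-1)L<Q(Xw_j)\leq jL$, which reveals $j$.

For PCR with $\Lambda\leq2^{\tau/3}$ we have $L<2^{\tau/2}$. Measure $Q(X)$ in the first round. Use $q=\lfloor\tau/2\rfloor$ and $w_j=2^{j-1}$ in the second. If $1\leq X\leq L$, then $Q(Xw_j)=Q(X)+j-1$, which again reveals $j$.

If the outcomes do not spell the label of a child, name any child.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Let $r\geq2$, $L=\Lambda\lceil\log\tau\rceil$ and $\gamma=\gamma(L)\geq1$. For every quantizer and $\Lambda\leq\tau^{1/4}$,
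\[
M_r=O\Big(\frac{d\log(n/d)}{\min\{r\gamma,\log\tau\}}+dL\Big).
\]
For the PCR quantizer and $\Lambda\leq2^{\tau/3}$,
\[
M_r=O\Big(\frac{d\log(n/d)}{\min\{r,\log\tau\}}+d\min\{r,\log\tau\}\Big).
\]
\end{theorem}
\begin{IEEEproof}
If $r<16$ or $\tau$ is below an absolute constant, apply Lemma~\ref{lem:search} to the subjects with $t=d$. Otherwise put
\[
K=\min\big\{\lfloor r/16\rfloor,\lfloor(\log\tau)/\gamma\rfloor\big\},\qquad b=\lceil(n/d)^{1/K}\rceil.
\]
Adding dummy subjects, arrange the population as the leaves of $d$ complete $b$-ary trees of depth $K$. Each node is regarded as the item formed by the leaves below it. One round of conventional tests finds the live roots.

For $p=1,\ldots,K$, phase $p$ starts from the live nodes at depth $p-1$ and finds those at depth $p$ as follows.
\begin{enumerate}
\item Probe each live node. A node that is the only live child of its parent has the same load as the parent, and reuses the outcomes of the parent's first round.
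\item Apply a conventional test to each named child, and one more to the union of all unnamed children of live nodes.
\item If that union is live, apply Lemma~\ref{lem:search} to the unnamed children with $t=t_0,2t_0,4t_0,\ldots$, where $t_0=\lceil d/K\rceil$, until an attempt does not fail.
\end{enumerate}
Lemma~\ref{lem:search} never returns a wrong set, so the scheme is correct.

Let $\Delta_p\geq0$ be the increase in the number of live nodes from depth $p-1$ to depth $p$. Then $\sum_p\Delta_p\leq d$. Nodes at depth $p-1$ with two or more live children have at most $2\Delta_p$ live children in total. Any other live unnamed child is the only live child of a heavy node. Each depth has at most $d/\log\tau$ heavy nodes. Since $K\gamma\leq\log\tau$, an attempt in phase $p$ succeeds once $t$ is at least
\[
t_p=2\Delta_p+2d/K\ \geq\ 2\Delta_p+(1+\gamma)d/\log\tau.
\]
Note that $\sum_{p=1}^Kt_p\leq4d$.

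\emph{Rounds.} Phase $p$ makes at most $2+t_p/t_0$ attempts, so there are at most $6K$ attempts overall. The scheme takes at most $1+3K+12K\leq r$ rounds.

\emph{Tests.} Step 3 is needed in at most $\min\{K,d\}$ phases. Indeed, if $d<K$ there are no heavy nodes, and it is needed only when $\Delta_p\geq1$. In phase $p$ the attempted values of $t$ sum to at most $2t_0+4t_p$. Over all phases they therefore sum to $O(d)$. Each attempt has $N/t\leq Kb$, and $\log b\leq1+\frac1K\log\frac nd$. Thus step 3 costs
\[
O\Big(\frac{d\log(n/d)}{K\gamma}+d\log(2K)\Big)
\]
tests in total. Step 2 and the second rounds of the probes cost $O(d\log(n/d)/\log\tau+dK)$. The first round of a probe is performed for at most $d+2\sum_p\Delta_p\leq3d$ nodes, at a cost of $3dL$ tests, or $3d$ for PCR.

Finally, $K\gamma=\Theta(\min\{r\gamma,\log\tau\})$ and $K\leq L$, and $\gamma=1$ for PCR.
\end{IEEEproof}

\section{Lower Bounds for $r$ Rounds}\label{sec:lower}

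Put
\[
R=100rs+1,\qquad B=\lfloor d/R\rfloor,
\]
and assume $d\geq R$. Choose $B$ disjoint blocks of $\lfloor n/B\rfloor$ subjects. Let $V_0$ be the set of binary vectors that have exactly one $1$ in each block and are zero elsewhere. The adversary builds its input as a sum of $G_0$ members of $V_0$, where $G_0$ is specified later. Working with these vectors, and not with single subjects, makes the bound proportional to $d$.

After round $k$, the adversary holds a committed vector $\bz_k$, a nonempty set of candidates $V_k\subseteq V_0$, and an integer $G_k\geq1$. Initially $\bz_0=\mathbf0$. A \emph{completion} is the sum of $\bz_k$ and $G_k$ members of $V_k$, with repetitions allowed. The adversary maintains two properties:
\begin{enumerate}
\item[(i)] $\bz_k$ is a sum of $G_0-G_k$ members of $V_0$, among which at most $100ks$ are distinct;
\item[(ii)] every completion produces all the outcomes reported so far.
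\end{enumerate}
If $G_0\leq\Lambda$, then $\bz_k+G_k\bv$ is an admissible input for each $\bv\in V_k$, since it has at most $R$ defectives in each block.

Suppose that round $k$ consists of the tests $\ba_1,\ldots,\ba_m$, and write $f_i(\bv)=\ba_i\cdot\bv$. Apply Lemma~\ref{lem:block} with $\sigma=s$ to the $2m$ functions $\pm f_i$ on $V_{k-1}$, obtaining $Z$ and $W$. Call test $i$ \emph{blocked} if both $f_i$ and $-f_i$ are blocked, that is, if
\[
f_i^-:=\min_Zf_i\ \leq\ f_i(\bv)\ \leq\ \max_Zf_i=:f_i^+\quad(\bv\in W).
\]
The adversary chooses positive integers $\lambda_\bv$ for $\bv\in Z$, with sum less than $G_{k-1}$, and sets
\[
\bz_k=\bz_{k-1}+\sum_{\bv\in Z}\lambda_\bv\bv,\qquad G_k=G_{k-1}-\sum_{\bv\in Z}\lambda_\bv.
\]
Write $Y_i=\ba_i\cdot\bz_k$. The \emph{pattern} of $\bv\in W$ is the vector $\big(Q(Y_i+G_kf_i(\bv))\big)_{i\in[m]}$. The adversary reports a most frequent pattern and lets $V_k$ be the set of elements of $W$ that have it.

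\begin{claim}\label{cl:round}
This rule preserves (i) and (ii). If the patterns take at most $2^{\beta m}$ values on the blocked tests, then
\begin{equation}\label{eq:loss}
\log\frac{|V_{k-1}|}{|V_k|}\leq s+\Big(\frac{14}s+\beta\Big)m.
\end{equation}
\end{claim}
\begin{IEEEproof}
Property (i) follows from $|Z|\leq100s$. Both $Z$ and $V_k$ lie in $V_{k-1}$, so every new completion is an old completion and produces the earlier outcomes. For a new completion $\bx$, the value $\ba_i\cdot\bx$ is an average of numbers $Y_i+G_kf_i(\bv)$ with $\bv\in V_k$. These numbers have the same image under $Q$. Since $Q$ is monotone, so does their average. This proves (ii).

Passing to $W$ loses at most $s+12m/s$ bits. There are at most $2m/(s\log(\tau+1))$ unblocked tests, on which the patterns take at most $2^{2m/s}$ values. Adding $\beta m$ gives \eqref{eq:loss}.
\end{IEEEproof}

It remains to choose the multiplicities $\lambda_\bv$. The simplest choice already confines each blocked test to a short range of outcomes.

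\begin{claim}\label{cl:equal}
Let $G_0=R$ and $\lambda_\bv=1$ in every round. Then $G_r\geq1$, and \eqref{eq:loss} holds with
\[
\beta=\beta_0:=\log\big(1+\rho\lceil\log R\rceil\big).
\]
\end{claim}
\begin{IEEEproof}
Each round lowers $G_k$ by at least one and at most $100s$. For a blocked test and $\bv\in W$, we have $0\leq f_i(\bv)\leq f_i^+\leq Y_i$. Thus $Y_i+G_kf_i(\bv)\in[Y_i,RY_i]$, and $Q$ takes at most $1+\rho\lceil\log R\rceil$ values on this interval.
\end{IEEEproof}

For a tight bound, almost all blocked tests must be constant. Making the committed loads large is not enough. The scheme may have learned the total load, and can then place many sums right at a threshold. We move the sums away from the thresholds by redistributing the committed load at random, keeping its total fixed.

\begin{claim}\label{cl:graded}
Let $G=80000\rho^2s^3+1$ and $G_0=G^r$. The multiplicities can be chosen so that $G_k=G^{r-k}$ and \eqref{eq:loss} holds with $\beta=1/s$.
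\end{claim}
\begin{IEEEproof}
Put $p=100s$ and $P=4\rho^2ps$, so that $G=2pP+1$. List $Z$ as $\bv_1,\ldots,\bv_p$, repeating elements if necessary, and read the indices modulo $p$. Choose $\ell_1,\ldots,\ell_p\in[P]$ independently and uniformly. Give $\bv_j$ the multiplicity
\[
G_k\,(2P+\ell_j-\ell_{j+1})\in[PG_k,3PG_k],
\]
adding the multiplicities of repeated elements. The total is $2pPG_k=G_{k-1}-G_k$, as required.

Fix a blocked test $i$. Its outcome is constant on $W$ unless the interval
\[
J_i=\big(Y_i+G_kf_i^-,\ Y_i+G_kf_i^+\big]
\]
contains a threshold. In that event we call the test \emph{critical}. Assume $f_i^-<f_i^+$, since otherwise $J_i$ is empty. The number
\[
y_i=\ba_i\cdot\bz_{k-1}+PG_k\sum_{j=1}^pf_i(\bv_j)>0
\]
does not depend on the random choices, and $J_i\subseteq(y_i,4y_i]$ always. So there are at most $2\rho$ thresholds that can ever lie in $J_i$.

Some index $j$ satisfies $|f_i(\bv_j)-f_i(\bv_{j-1})|\geq(f_i^+-f_i^-)/p$. The coefficient of $\ell_j$ in $Y_i$ is $G_k(f_i(\bv_j)-f_i(\bv_{j-1}))$. With the other variables fixed, increasing $\ell_j$ by one therefore translates $J_i$ in a fixed direction by at least $1/p$ of its length. A given threshold lies in $J_i$ for at most $p$ values of $\ell_j$. Hence the test is critical with probability at most $2\rho p/P=1/(2\rho s)$.

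Fix a choice with at most $m/(2\rho s)$ critical tests. Each has at most $2\rho+1\leq2^{2\rho}$ outcomes on $W$, so the patterns take at most $2^{m/s}$ values on the blocked tests.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
Let $Q$ be any quantizer, let $r\geq1$, and suppose that $d$ and $\log\frac nd$ are at least $R=100rs+1$.
\begin{enumerate}
\item[(a)] If $\Lambda\geq(44\rho s)^{3r}$, then
\[
M_r=\Omega\Big(\frac{d\log(n/d)}r\Big).
\]
\item[(b)] If $\Lambda\geq R$, or if $\Lambda=1$ and $d<2R$, then
\[
M_r=\Omega\Big(\frac{d\log(n/d)}{rs\log(1+\rho\lceil\log R\rceil)}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Consider a scheme with at most $M$ tests. For (a), run the adversary of Claim~\ref{cl:graded}, noting that $G\leq(44\rho s)^3$. For (b) with $\Lambda\geq R$, run that of Claim~\ref{cl:equal}. In both cases $G_0\leq\Lambda$.

All the admissible inputs $\bz_r+G_r\bv$ with $\bv\in V_r$ produce the same outcomes. They must therefore have the same support, which has at most $R$ elements in each block. Hence $|V_r|\leq R^B$. On the other hand, $|V_0|=\lfloor n/B\rfloor^B$ and $\lfloor n/B\rfloor/R\geq n/(2d)$. Summing \eqref{eq:loss} over the rounds gives
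\begin{equation}\label{eq:total}
B\log\frac n{2d}\leq rs+\Big(\frac{14}s+\beta\Big)M.
\end{equation}

If $\Lambda=1$ and $d<2R$, then $B=1$ and the candidates are single subjects. Use Claim~\ref{cl:equal}, and also remove $Z$ from $V_k$ at the end of each round. Then $\bz_k$ is a binary vector whose support is disjoint from $V_k$. Fewer than $R$ candidates are removed in this way altogether.

Suppose that \eqref{eq:total} fails for $\beta=\beta_0$. By induction on $k$, \eqref{eq:loss} then gives $|V_k|>2d-R\geq R\geq G_k$. So in every round, the completions formed from $G_k$ distinct candidates are admissible inputs with unit loads. After round $r$, two different ones produce the same outcomes, a contradiction. Thus \eqref{eq:total} holds in this case as well.

By assumption, $rs$ is at most half the left side of \eqref{eq:total}. Also $B\geq d/(2R)\geq d/(202rs)$. Substituting $\beta=1/s$ proves (a), and substituting $\beta=\beta_0\geq1$ proves (b).
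\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $Q$ be the PCR quantizer with $\tau$ sufficiently large. Let $r\geq2$, and let $d$ and $\log\frac nd$ be at least $\log^2\tau$. If
\[
(44s)^{3\min\{r,\log\tau\}}\leq\Lambda\leq2^{\tau/3},
\]
then
\[
M_r=\Theta\Big(\frac{d\log(n/d)}{\min\{r,\log\tau\}}\Big).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:upper}, whose additive term is absorbed because $\log\frac nd\geq\log^2\tau$. If $r>\log\tau$, the lower bound is \eqref{eq:count}. Otherwise $R\leq\log^2\tau$, and Theorem~\ref{th:lower}(a) applies with $\rho=1$.
\end{IEEEproof}

The lower limit on $\Lambda$ is at most $\tau^{O(\log\log\log\tau)}$. For large $\tau$ this is far below $2^{\tau/3}$, so the theorem covers a wide range of loads for all $r$ at once. With much smaller loads we obtain a slightly weaker law that holds for all convex quantizers.

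\begin{corollary}\label{cor:convex}
Let $Q$ be convex with $\tau$ sufficiently large. Let $r\geq2$, $d\geq\log^2\tau$, $\log\frac nd\geq\log^5\tau$ and $\log^2\tau\leq\Lambda\leq\log^3\tau$. Then $M_r$ is within a factor $O((\log\log\tau)^2)$ of
\[
\frac{d\log(n/d)}{\min\{r\log(1+\rho),\ \log\tau\}}.
\]
\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{th:upper} we have $L=O(\log^4\tau)$, so the additive term is absorbed and $\gamma=\Omega(\log(1+\rho)/\log\log\tau)$. For $r>\log\tau$, the lower bound is \eqref{eq:count}. For $r\leq\log\tau$ we have $R\leq\log^2\tau\leq\Lambda$ and $s\beta_0=O(\log(1+\rho)(\log\log\tau)^2)$. Combine Theorem~\ref{th:lower}(b) with \eqref{eq:count}.
\end{IEEEproof}

Many rounds are needed for unit loads too, if a scheme is to work for every $d$.

\begin{corollary}\label{cor:unit}
Let $\Lambda=1$ and let $\tau$ be sufficiently large. For every quantizer, $\lceil\log\tau\rceil$ rounds attain \eqref{eq:count} up to an absolute constant factor, for all $d$ and all sufficiently large $n$. For the PCR quantizer, attaining \eqref{eq:count} up to a factor $C\geq1$ for all $d$ and all sufficiently large $n$ requires
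\[
r=\Omega\Big(\frac{\log\tau}{C(\log\log\tau)^2}\Big).
\]
\end{corollary}
\begin{IEEEproof}
The first statement is Theorem~\ref{th:upper}. For the second, we may assume $r\leq\log\tau$. Theorem~\ref{th:lower}(b) with $d=R$ gives $Crs\beta_0=\Omega(\log\tau)$, and here $s\beta_0=O((\log\log\tau)^2)$.
\end{IEEEproof}

\textbf{Open Problems.} The results above leave the following questions.
\begin{itemize}
\item Does Theorem~\ref{th:lower}(b) hold for unit loads and all $d\geq R$? For $B>1$, our adversary may have to place several units of load on one subject.
\item Which nonconvex quantizers attain the lower bound of Theorem~\ref{th:two}?
\item What is the exact order of $M_r$ in the range of Corollary~\ref{cor:convex}?
\end{itemize}

\end{document}
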